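# Logarithmic energy errors in entropic approximations of the semigeostrophic shallow water equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the energy error of explicit Runge–Kutta methods for the entropic semigeostrophic shallow water equations, with or without Sinkhorn debiasing. The domain is bounded and convex, the height is not discretised in space, and the transport problems are solved exactly. Let $\tau$ be the time step and $\varepsilon\le\tau$ the regularisation. For methods with nonnegative weights, the error on a bounded time interval is $O(1/|\log\tau|)$, uniformly over initial measures in a fixed disc. A logarithmic rate cannot be avoided. For every explicit method of order at least two there is an exponent $\Lambda$ such that, when $\tau$ is small and $\varepsilon\le\tau|\log\tau|^{-\Lambda}$, some configuration of at most $|\log\tau|^{\Lambda}$ particles has an error of at least $|\log\tau|^{-\Lambda}$. In this regime, a Baire generic initial measure has no algebraic rate. The example is a chain of phase locked particles that carries energy across all scales down to the time step.

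## 1 Introduction

In geostrophic coordinates, the semigeostrophic shallow water (SWSG) equations form a Hamiltonian system for a probability measure, and the Hamiltonian is the value of an optimal transport (OT) problem (Cullen and Gangbo, 2001; Ambrosio and Gangbo, 2008). This formulation makes sense for singular measures, so it suggests particle methods that remain valid after fronts form. Such methods have been based on Laguerre cells (Bourne et al., 2022) and on entropic regularisation (Benamou et al., 2024). Benamou et al. (2025) extended the entropic method to shallow water. They proved that regularisation changes the energy by $O(\varepsilon\log(1/\varepsilon))$, and left the analysis of the time discretisation open. In their experiments, replacing Heun's method by RK4 hardly improved energy conservation.

The closest analysis is that of Carlier and Malamut (2024), for the incompressible equations and Euler's method. They obtain an $O(\tau)$ error at fixed $\varepsilon$, with a constant that blows up as $\varepsilon\to0$. They also show, without a rate, that cluster points are weak solutions however $\tau$ and $\varepsilon$ tend to zero. One might hope that the energy at least converges like a power of $\tau$, uniformly in $\varepsilon$ and in the data, since its error is not amplified by instabilities of the flow.

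We show that the best uniform rate is logarithmic. For Heun's method and RK4, Theorems 2 and 9 give

$$|\log\tau|^{-\Lambda}\le\text{worst energy error}\le C|\log\tau|^{-1}\qquad\text{if }\varepsilon\le\tau|\log\tau|^{-\Lambda}$$

and $\tau$ is small. The scheme without debiasing also has error $O(\tau/\varepsilon)$. For that scheme, with $\varepsilon=\tau^a$, the uniform rate is therefore algebraic if $a<1$ and logarithmic if $a>1$.

Step size resonances and order reduction for nonsmooth Hamiltonians are well known (Cohen et al., 2015; Tao and Jin, 2022). The difficulty here is that a structure small enough to feel the time step holds very little energy. We connect it to a large reservoir through about $|\log\tau|/\log|\log\tau|$ resonances. The idea that a resonance transmits a secular torque between satellites comes from celestial mechanics (Goldreich, 1965).

Section 2 describes the schemes and proves the upper bound. Section 3 constructs the chain in a model problem, and Section 4 places it in the SWSG equations.

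## 2 The entropic SWSG equations and their time discretisation

### 2.1 Entropic regularisation

Let $\Omega\subset\mathbb R^2$ be bounded, open and convex, with unit area and Lebesgue measure $\mu$. The Coriolis parameter is $1$ and gravity is $g>0$. For a plan $\gamma$ with marginals $h\mu$ and $\sigma$, set

$$\mathcal E(\gamma)=\frac12\int|x-y|^2d\gamma+\frac g2\int h^2d\mu,\qquad H_\varepsilon(\sigma)=\min_{h,\gamma}\big\{\mathcal E(\gamma)+\varepsilon\,\mathrm{KL}(\gamma|\mu\otimes\sigma)\big\}.$$

For $0<\varepsilon\le1$ the minimiser is $\pi_y(dx)\sigma(dy)$, where $\pi_y$ is the probability measure proportional to $e^{-(|x-y|^2/2+gh(x))/\varepsilon}\mu(dx)$ (Benamou et al., 2025, Section 3.1). Let $X_\sigma(y)$ be its barycentre.

We represent $\sigma$ as the law of a map $Y$, and write $H_\varepsilon(Y)$ for its energy and $\|\cdot\|$ for the $L^2$ norm. The equations are

$$\dot Y=JG(Y),\qquad G(Y)=Y-X_\sigma\circ Y,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

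Constants in this section are uniform over measures supported in a fixed disc.

**Proposition 1.** *The following properties hold.*

*(i)* $H_\varepsilon(Y')\le H_\varepsilon(Y)+\langle G(Y),Y'-Y\rangle+\frac12\|Y'-Y\|^2$.

*(ii)* $\|G(Y')-G(Y)\|\le C\varepsilon^{-1}\|Y'-Y\|$.

*Proof.* For (i), give the particle at $Y'$ the conditional law $\pi_Y$. This preserves $h$ and does not increase the relative entropy. For (ii), denote the barycentres by $X,X'$. The form of the minimisers gives

$$\varepsilon\,\mathbb E\big[\mathrm{KL}(\pi_Y|\pi'_{Y'})+\mathrm{KL}(\pi'_{Y'}|\pi_Y)\big]=\langle X-X',Y-Y'\rangle-g\|h-h'\|^2.$$

By Pinsker's inequality the left side is at least $c\varepsilon\|X-X'\|^2$. ∎

Bounds like (ii) are known for entropic maps (Divol et al., 2025). It follows that $G=\nabla H_\varepsilon$, that the exact flow conserves $H_\varepsilon$, and that $H_\varepsilon$ is $W_2$-Lipschitz uniformly in $\varepsilon$.

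### 2.2 Debiasing

Let $\mathrm{OT}_\varepsilon$ be the entropic cost relative to the product of the marginals, and let

$$S_\varepsilon(\sigma',\sigma)=\mathrm{OT}_\varepsilon(\sigma',\sigma)-\tfrac12\mathrm{OT}_\varepsilon(\sigma',\sigma')-\tfrac12\mathrm{OT}_\varepsilon(\sigma,\sigma).$$

The debiased height minimises $S_\varepsilon(h\mu,\sigma)+\frac g2\int h^2$. The field $G$ is then replaced by $(X^{\rm self}_\sigma-X_\sigma)\circ Y$, where the two barycentric maps belong to the entropic plans for $(\sigma,\sigma)$ and $(h\mu,\sigma)$.

We use two known facts about measures in a fixed disc. First, $S_\varepsilon$ is convex in each argument, and both $S_\varepsilon$ and the entropic potentials depend continuously on the marginals (Feydy et al., 2019). The debiased velocity is therefore continuous in $(\sigma,y)$. Second, $0\le\mathrm{OT}_\varepsilon-\mathrm{OT}_0\le C\bar\varepsilon$, where $\bar\varepsilon=\varepsilon\log(2/\varepsilon)$ (Genevay et al., 2019).

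Since $0\le\int h\log h\le\int h^2$, the plan $\gamma$ of either model satisfies

$$\mathcal E(\gamma)\le H_0(\sigma)+C\bar\varepsilon,\qquad|H_\varepsilon-H_0|\le C\bar\varepsilon,\qquad\|X_\sigma^{\rm self}\circ Y-Y\|^2\le C\bar\varepsilon.\tag{2.1}$$

Hence Proposition 1(i) holds for the debiased field with remainder $\|Y'-Y\|^2+C\bar\varepsilon$. The debiased energy is also within $C\bar\varepsilon$ of $H_0$, so we measure both schemes with $H_\varepsilon$.

### 2.3 Time stepping and an upper bound

Fix a closed disc $\mathbb B$, a time $T$, and an explicit Runge–Kutta method with nodes $c_\nu$ and weights $b_\nu$, $\sum b_\nu=1$. Let $Y(t)$ be the piecewise affine numerical solution starting from $\sigma_0\in\mathcal P(\mathbb B)$. On a step with stages $Z^\nu$,

$$\dot Y=J\hat G,\qquad\hat G=\sum_\nu b_\nu G(Z^\nu).$$

Positions and velocities are uniformly bounded on $[0,T]$. The energy error is

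$$\mathcal D_{\tau,\varepsilon}(\sigma_0)=\max_{k\tau\le T}|H_\varepsilon(Y(k\tau))-H_\varepsilon(\sigma_0)|.$$

It is continuous in $\sigma_0$ for $W_2$.

**Theorem 2.** *Assume $b_\nu\ge0$ and $\tau\le1/2$. Uniformly over $\sigma_0\in\mathcal P(\mathbb B)$,*

*(i) the entropic scheme satisfies $\mathcal D_{\tau,\varepsilon}\le C\min\{\tau/\varepsilon,\,1/|\log\tau|\}$ for $0<\varepsilon\le1$;*

*(ii) the debiased scheme satisfies $\mathcal D_{\tau,\varepsilon}\le C/|\log\tau|$ for $0<\varepsilon\le\tau$.*

*Proof.* Write $H(t)=H_\varepsilon(Y(t))$. For the entropic scheme, $\dot H=\langle G(Y)-\hat G,J\hat G\rangle=O(\tau/\varepsilon)$.

For the logarithmic bounds, fix $t_f\le T$ and put $\Delta H=H(t_f)-H(0)$. Outside $[0,t_f]$, extend $\hat G$ by zero and $Y$ by constants. Averaging Proposition 1(i) over the stages gives, for both schemes and $t\in[0,t_f]$,

$$H(t')-H(t)\le\Big\langle\hat G(t),J\int_t^{t'}\hat G\Big\rangle+C(|t'-t|^2+\sqrt\tau).$$

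Take $t'=t\pm s$ and integrate in $t$. The left side becomes $\pm s\Delta H+O(s^2)$. The function $a(v)=\int\langle\hat G(t),J\hat G(t+v)\rangle dt$ is odd, so the two signs together give

$$s|\Delta H|\le\int_0^sa(v)\,dv+C(s^2+\sqrt\tau).\tag{2.2}$$

By Plancherel's theorem, $a(v)=\int\sin(kv)\,\hat a(k)\,dk$ with $\int|\hat a|\le\int\|\hat G\|^2\le C$. Moreover $\int_0^\infty\frac{1-\cos ks}{|k|s^2}ds=\frac\pi2$. Dividing (2.2) by $s^2$ and integrating over $[\sqrt\tau,1]$ yields $|\Delta H|\,|\log\tau|\le C$. ∎

## 3 A resonant chain of particles

We consider $n$ light particles, called satellites, that orbit a heavy particle and share a polygon of uniform depth with it. Given integers $n$ and $M$, set

$$q=M-1,\quad\kappa=2-2\cos\frac{2\pi}q,\quad N=M^{20},\quad\delta=\frac{M^{5/4}}N,\quad\omega=\frac{\sqrt{\kappa\delta}}M,\quad\ell_j=M^{n-j}N\tau.$$

Then $\kappa\asymp M^{-2}$ and

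$$\kappa\tau=M^{-1/4}\omega^2\ell_{n-1}.\tag{3.1}$$

We write $a\lesssim b$ or $a=\tilde O(b)$ when $|a|\le C(n\log M)^Cb$, with $C$ depending only on the method. We assume that $n$ is large and $M\ge n^{C_0}$, where $C_0$ is so large that each such factor below is at most $M^{1/100}$.

### 3.1 Satellites in a polygon

Write $x^\perp=-Jx$ and $x\wedge x'=x^\perp\cdot x'$. Let $K$ be the centred regular $q$-gon whose vertices satisfy $v_p\wedge v_{p+1}=1$. Then $|v_p|\asymp\sqrt q$ and $v_{p-1}+v_{p+1}=(2-\kappa)v_p$. At the vertex $v_p$ we use the coordinates

$$x=v_p+\alpha(v_{p-1}-v_p)+\beta(v_{p+1}-v_p).$$

Areas in this section are measured by $d\alpha\,d\beta=dx/\kappa$. The polygon contains the triangle $\{\alpha,\beta\ge0,\ \alpha+\beta\le1\}$ and lies in $\{0\le\alpha\le1+2\beta,\ 0\le\beta\le1+2\alpha\}$.

For $z\ne0$ in the normal cone at $v_p$, put

$$A=z\cdot(v_p-v_{p-1}),\quad B=z\cdot(v_p-v_{p+1}),\quad R=A+B=\kappa\,v_p\cdot z,\quad\phi=p+A/R.$$

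These give polar coordinates $(R,\phi)$, with $\phi$ defined modulo $q$, and $x\cdot z=v_p\cdot z-A\alpha-B\beta$. If $\dot z=x^\perp$, then

$$\dot A=1-\kappa\beta,\qquad\dot B=-1+\kappa\alpha,\qquad\dot\phi=\kappa\,x\cdot z/R^2.\tag{3.2}$$

A displacement $\Delta$ with components $(\Delta_\alpha,\Delta_\beta)$ has norm $|\Delta|_p=|\Delta_\alpha|+|\Delta_\beta|$. The dual norm is $|z|_p^*=\max(|A|,|B|)$. The norms at $p$ and $p'$ agree up to a factor $C(1+|p-p'|)$. In an estimate for a given satellite, $p$ denotes its current cone. If $x$ has bounded coordinates, then

$$\Delta\wedge x=\Delta_\alpha-\Delta_\beta+O(\kappa|\Delta|_p).\tag{3.3}$$

A configuration $z=(z_1,\dots,z_n)$ is *graded* if $\ell_j/3\le R_j\le3\ell_j$ for all $j$. Consider its first $j$ satellites. There are functions $u_0=0$ and $u_i=x\cdot z_i+\text{const}$ whose Laguerre cells $C_i=\{x\in K:u_i=\max_lu_l\}$ have area $\delta^2$ for $1\le i\le j$. These cells are the unique maximisers of $\sum\int_{C_i}x\cdot z_i$ among disjoint sets of that area (Aurenhammer et al., 1998). Let $\xi_i^j$ be their centroids, and set

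$$\xi_i=\xi_i^n,\qquad\Phi_j=\kappa\sum_{i=1}^j\xi_i^j\cdot z_i,\qquad E_j=\Phi_j-\Phi_{j-1}.$$

The function $\Phi_j$ is convex, with gradient $(\kappa\xi_i^j)_{1\le i\le j}$.

The *cap* $\{u_i\ge0\}\cap K$ contains $C_i$ and has area at most $n\delta^2$. It also contains the triangle with legs $\min(1,\lambda/A_i)$ and $\min(1,\lambda/B_i)$, where $\lambda=\max_Ku_i$. With $d_i=\operatorname{dist}(\phi_i,\mathbb Z)$, it follows that

$$\max_Ku_i\lesssim\delta R_i,\qquad\operatorname{diam}_p(\text{cap of }i)\lesssim L_i:=\min\{1,\delta/\sqrt{d_i}\}.\tag{3.4}$$

Clearly $E_j\le R_j$. Conversely, we can add a $j$th set to the optimal $j-1$ cells inside a cap of area $j\delta^2$. Thus $E_j=R_j(1+\tilde O(\kappa\delta))$. A satellite on its own has energy $R\chi(\phi)$, where $\chi=1+O(\kappa\delta)$ is $1$-periodic. We set $\chi_0=\int_0^1\chi^{-2}$.

Each cap lies within $\tilde O(\delta)$ of the edge indexed by the integer nearest to $\phi_i$. Join two satellites if their phases differ by at most $3$ modulo $q$, and call the connected components *groups*. Different groups have disjoint caps, so the cells of each group can be computed separately. Write $i\sim l$ if the phases differ by at most $3n$ modulo $q$. This holds whenever $i$ and $l$ are in one group, and it implies

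$$|z_i-z_l|_p^*\gtrsim\max(\ell_i,\ell_l)\qquad(i\ne l).\tag{3.5}$$

### 3.2 Perturbation of the cells

**Proposition 3.** *Consider two partitions of $K$ into at most $n+1$ cells $C_i$ and $C_i'$. Suppose they are determined by the largest of continuous functions $u_i$ and $u'_i$ respectively, with ties only on null sets. Put $f_i=u_i'-u_i$.*

*(i) If the $f_i$ are constant, then $\sum|C_i\triangle C_i'|\le2n\sum\big||C_i|-|C_i'|\big|$.*

*(ii) Let $|C_i|=|C_i'|>0$ for all $i$, and let a closed set $D\subset K$ contain all cells with $i\ge1$. If $|f_0|\le\eta$ and $\operatorname{osc}f_i\le\eta$ on $D$ for $i\ge1$, then $|f_i|\le(n+1)\eta$ on $D$.*

Part (i) is a version of Theorem 1.3 of Bansil and Kitagawa (2022).

*Proof.* (i) Order the indices by $f_i$. The union of the cells above any threshold can only grow, and it gains area at most $\sum||C_i|-|C_i'||$. Every point that changes cell enters one of these $n$ unions.

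(ii) Otherwise the intervals $[\min_Df_i,\max_Df_i]$ have a disconnected union. There is then a nonempty proper set $S$ of indices with $f_i>f_l$ on $D$ for $i\in S$, $l\notin S$. Let $w=\max_Su_i-\max_{S^c}u_l$, and define $w'$ likewise. Then $w'>w$ on $D$, and the partitions agree off $D$. So the union of the cells in $S$ can only grow. Since $K$ is connected, the closures of $\{w>0\}$ and $\{w<0\}$ meet, necessarily in $D$. Near such a point the union gains positive area, which is impossible. ∎

**Proposition 4.** *Let $z$ be graded.*

*(i) For $i<k\le k'\le n$,*

$$|\xi_i^{k'}-\xi_i^{k-1}|_p\lesssim\frac{\ell_k}{\delta\ell_i}\,L_i\sum_{i<l\le k',\ l\sim i}L_l.$$

*(ii) If $Z$ is graded and $|Z_l-z_l|_p^*\le C\tau$ for each $l$, then $|\xi_i(Z)-\xi_i(z)|_p\lesssim\min\{1,\tau/(\ell_id_i)\}$.*

*Proof.* We may discard all satellites outside the group of $i$.

(i) Let $u_l$ and $u'_l$ belong to the systems of $k-1$ and $k'$ satellites. Apply Proposition 3(ii) with $D=K$ and $u'_0=\max(0,u'_k,\dots,u'_{k'})$. By (3.4), $|u'_l-u_l|\lesssim\delta\ell_k$ for $l<k$. Consequently the functions

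$$\psi=\max(0,u_{i+1},\dots,u_{k-1}),\qquad\psi'=\max(0,u'_{i+1},\dots,u'_{k'})$$

differ by $\tilde O(\delta\ell_k)$. Both vanish outside the caps of the satellites $l>i$.

By (3.5), the partitions defined by $(\psi',u'_1,\dots,u'_i)$ and $(\psi,u'_1,\dots,u'_i)$ differ only where these caps meet $O(n^2)$ strips of width $\tilde O(\delta\ell_k/\ell_i)$. This set has area $\lesssim(\delta\ell_k/\ell_i)\sum_lL_l$. Proposition 3(i) compares the second partition with the one defined by $(\psi,u_1,\dots,u_i)$, and gives the same bound for $|C_i\triangle C_i'|$. Multiplication by $L_i/\delta^2$ bounds the change of centroid.

(ii) The bound $1$ follows from (3.4), so assume that $\ell_id_i/\tau$ is large. Then $Z_i$ and $z_i$ lie in the same cone and have comparable $d_i$. The caps of the group have a union of diameter $\lesssim1$, on which Proposition 3(ii) gives $|u'_l-u_l|\lesssim\tau$. The strip argument gives $|C_i\triangle C_i'|\lesssim L_i\tau/\ell_i$. The centroid therefore moves by $\lesssim L_i^2\tau/(\delta^2\ell_i)$. ∎

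### 3.3 Two coupling functions

The first function describes a fast satellite overtaking a slow one. On the quadrant $\alpha,\beta\ge0$, let $l_s=s\alpha+(1-s)\beta$ and $\lambda_0=\sqrt{2s(1-s)}$. The triangle $\{l_s<\lambda_0\}$ has unit area. For $s,s'\in(0,1)$, define $\lambda_1$ by $|\{l_{s'}<\lambda_1\}\setminus\{l_s<\lambda_0\}|=1$, and set

$$w(a)=\Big(\lambda_1-\lambda_0\Big[\frac{s'a}s+\frac{(1-s')(1-a)}{1-s}\Big]\Big)_+,$$

$$\Gamma(s,s')=\frac1{s(1-s)}\int_0^1(1-2a)w(a)\,da,\qquad W(s)=\int_0^1\Gamma(s,s')\,ds'.$$

**Proposition 5.** *The following properties hold, with constants uniform for $s'\in(0,1)$ and $s$ in a compact subset of $(0,1)$.*

*(i) $\Gamma$ is bounded, and Lipschitz in $s$.*

*(ii) Partition the quadrant by the largest of $0$, $\lambda-l_s$ and $\varrho(\lambda'-l_{s'})$, where $\varrho>0$ is small and the last two cells have unit area. The mean of $\alpha-\beta$ on the cell of $\lambda-l_s$ exceeds its mean on $\{l_s<\lambda_0\}$ by $\varrho\Gamma(s,s')+O(\varrho^2)$.*

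*(iii) There is a point $s_*$ with $W(s_*)>0$ and $W'(s_*)<0$.*

*Proof.* (i) We have $2s'(1-s')\le\lambda_1^2\le4s'(1-s')$. By dilation, multiplying $\lambda_1$ by $k\ge1$ multiplies the area that defines it by at least $k^2$. Changing the removed triangle by a set of small area $\eta$ therefore changes $\lambda_1$ by $O(\eta)$. This proves (i).

(ii) The cell is $\{l_s+\varrho(\lambda'-l_{s'})_+<\lambda\}$, and $\lambda'\le1$. So $\lambda=\lambda_0+O(\varrho)$, and the preceding argument gives $\lambda'=\lambda_1+O(\varrho)$. In the coordinates $(\alpha,\beta)=l\,(a/s,(1-a)/(1-s))$,

$$d\alpha\,d\beta=\frac{l\,dl\,da}{s(1-s)},\qquad\alpha-\beta=\frac{l\,(a-s)}{s(1-s)}.$$

The cell is $\{l<l(a)\}$, and the area constraint gives $l(a)=\lambda_0-\varrho\,(w(a)-\int_0^1w)+O(\varrho^2)$. Integrating $\alpha-\beta$ proves (ii).

(iii) Let $s$ be small. If $s'\ge s$, then $w$ is nonincreasing and $\Gamma\ge0$. If $s'<s$, then $w\le2\sqrt s$, so these values contribute $O(\sqrt s)$ to $W$. If $s'\in[1/3,2/3]$, then $w\ge1/3$ on $[0,c\sqrt s]$ and $w=0$ on $[C\sqrt s,1]$, so $\Gamma\ge c/\sqrt s$. Hence $W(s)>0$. By symmetry $W(1/2)=0$. Since $W$ is locally Lipschitz, it has a negative derivative somewhere between $s$ and its next zero. ∎

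Fix a small $w_0>0$. For $1\le j<n$, let $(s_j^-,s_j^+)$ be the component of $\{|W-W(s_*)|<jw_0/n\}$ that contains $s_*$. These intervals lie in a fixed compact subset of $(0,1)$, and

$$W(s_j^\pm)=W(s_*)\mp jw_0/n.\tag{3.6}$$

The second function is the quadrature error of the method on a step function. From now on the method has order at least two, so that $\sum b_\nu c_\nu=1/2$. With $\{\cdot\}$ denoting the fractional part, and for $\zeta\notin\bigcup_\nu(c_\nu+\mathbb Z)$,

$$e(\zeta):=\sum_{k\in\mathbb Z}\Big(\int_k^{k+1}\mathbf 1_{t>\zeta}\,dt-\sum_\nu b_\nu\mathbf 1_{k+c_\nu>\zeta}\Big)=\sum_\nu b_\nu\big(\tfrac12-\{\zeta-c_\nu\}\big).$$

This periodic function has mean zero and slope $-1$, so it takes both signs. Fix $s_n^-<s_n^+$ and $e_0>0$ such that the $2e_0$-neighbourhood of $s_n^\pm$ avoids every $c_\nu+\mathbb Z$, and $\pm e\ge e_0$ there.

### 3.4 Energy fluxes

A *chain orbit* $z(t)$ is the piecewise affine interpolant of a Runge–Kutta sequence whose velocity at every graded stage $Z$ is

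$$V_j=\xi_j(Z)^\perp+O(\delta^2),\tag{3.7}$$

with the error measured in the Euclidean norm. Lift the phases continuously and define

$$\theta_j=\phi_j-\frac t{\ell_j},\quad P_j=\frac{1-E_j/\ell_j}\omega\quad(j<n),\qquad\theta_n=\frac t\tau-N\phi_n,\quad P_n=\frac N{\sqrt\kappa}\Big(\frac{\chi_0E_n}{\ell_n}-1\Big).$$

The orbit is *locked* on $[0,t_f]$ if, throughout this interval,

$$s_j^-\le\theta_j\le s_j^+,\qquad|P_j|\le M\qquad(1\le j\le n).\tag{3.8}$$

On a locked orbit, $R_j$ and $E_j$ equal $\ell_j(1+O(\sqrt\delta))$. By (3.2) and induction over the stages, each stage is graded and satisfies $|Z_j^\nu-z_j(t)|_p^*\le C\tau$ during its step. By (3.4), $0\le(v_p-\xi_j(Z^\nu))\cdot z_j\lesssim\delta\ell_j$. Thus

$$\dot\phi_j=E_j^{-1}\big(1+\tilde O(\kappa\delta)\big).\tag{3.9}$$

Put $\hat\xi_i=\sum b_\nu\xi_i(Z^\nu)$. The flux into the first $j$ satellites is

$$F_j:=\dot\Phi_j=\kappa\sum_{i=1}^j(\hat\xi_i-\xi_i^j)\wedge\xi_i^j+\tilde O(\kappa M\delta^2),\tag{3.10}$$

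and $\dot E_j=F_j-F_{j-1}$, with $F_0=0$.

**Proposition 6.** *Let $I$ be a subinterval of an interval on which the orbit is locked. For $j<n$,*

$$\int_IF_j\,dt=\omega^2\int_IW(\theta_j)\,dt+\tilde O\big(\omega^2(M^{-1/4}|I|+M^{1/2}\ell_j)\big).$$

*Proof.* Each $\phi_i$ increases at a rate close to $1/\ell_i$, and $\log(\ell_i/\tau)\lesssim1$. Integrating Proposition 4(ii) gives

$$\int_I|\hat\xi_i-\xi_i|_p\lesssim\tau(1+|I|/\ell_i).\tag{3.11}$$

Similarly $\int_IL_i^2\lesssim\delta^2(\ell_i+|I|)$. For $l>i$, the times in $I$ at which $l\sim i$ are covered by $\lesssim1+|I|/(M\ell_l)$ intervals of length $\lesssim\ell_l$. Hence $\int_IL_l^2\mathbf 1_{l\sim i}\lesssim\delta^2(\ell_i+|I|)/M$. Proposition 4(i) and the Cauchy–Schwarz inequality give

$$\int_I|\xi_i-\xi_i^{k-1}|_p\lesssim\delta M^{-1/2}\ell_k(1+|I|/\ell_i)\qquad(i<k\le n).\tag{3.12}$$

In (3.10), use (3.11) and (3.1) to replace $\hat\xi_i$ by $\xi_i$. Then use (3.12) with $k=j+1$ for $i<j$, and with $k=j+2$ for $i=j\le n-2$. Up to the stated error, only

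$$\kappa\,(\xi_j^{j+1}-\xi_j^j)\wedge\xi_j^j\tag{3.13}$$

remains.

This term vanishes outside the intervals on which $j\sim j+1$, which we call *passes*. Since $M=q+1$, we have $\phi_{j+1}-\phi_j=qt/\ell_j+O(1)$. There is thus one pass for each integer $k$, at times $k\ell_j+\tilde O(\ell_{j+1})$. During it,

$$\phi_j=k+\theta_j+\tilde O(1/M).$$

In particular $L_j\lesssim\delta$. By Proposition 4(i), each pass contributes $\lesssim\kappa\delta\ell_{j+1}/M=\omega^2\ell_j$. We may therefore discard the $\tilde O(1+|I|/(M\ell_j))$ passes that are cut by an endpoint of $I$, or during which $i\sim j$ for some $i<j$.

In a remaining pass, (3.13) is determined by satellites $j$ and $j+1$ alone. Times with $d_{j+1}<\delta$ contribute $\tilde O(\sqrt\delta\,\omega^2\ell_j)$. At other times both caps are close to their vertices, so (3.13) vanishes unless the two satellites are in the same cone. In that case Proposition 5(ii) applies after scaling by $\delta$, with

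$$s=\{\phi_j\},\qquad s'=\{\phi_{j+1}\},\qquad\varrho=R_{j+1}/R_j.$$

By (3.3), the term (3.13) equals $\kappa\delta M^{-1}(\Gamma(\theta_j,s')+\tilde O(1/M))$. The variable $s'$ crosses $(0,1)$ once, at rate $(1+O(\sqrt\delta))/\ell_{j+1}$. The pass therefore contributes $\omega^2\ell_j(W(\theta_j)+\tilde O(1/M))$. Since $\theta_j$ changes by $O(\sqrt\delta)$ between passes, summation gives the result. ∎

The fastest satellite exchanges energy with the integrator itself.

**Proposition 7.** *Let $I$ be as in Proposition 6, with $|I|\le M\ell_n$.*

*(i) The increment of $\phi_n$ over $I$ is $\int_I(\chi_0E_n)^{-1}dt+\tilde O(\kappa\delta)$.*

*(ii) $\int_IF_n=\tilde O(\kappa\tau M)$.*

*(iii) If $|\theta_n-s_n^\pm|\le e_0$ on $I$, then $\pm\int_IF_n\ge\kappa\tau\big(e_0|I|/\ell_n-\tilde O(1)\big)$.*

*Proof.* Divide time into stretches on which $\phi_n\in[p-\frac12,p+\frac12]$. Call a stretch *good* if it lies in $I$ and no $i<n$ satisfies $i\sim n$ during it. There are $|I|/\ell_n+\tilde O(1)$ good stretches, and $\tilde O(1)$ others meet $I$.

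(i) On a good stretch, $E_n=\kappa\,\xi_n\cdot z_n=R_n\chi(\phi_n)$. By (3.2),

$$\chi(\phi_n)^{-2}\dot\phi_n=E_n^{-1}+O\big((\kappa|\hat\xi_n-\xi_n|_p+\delta^2)/\ell_n\big).$$

Integrating and using (3.11), we get $1=\int(\chi_0E_n)^{-1}dt+\tilde O(\kappa/N)$. On the other stretches use (3.9). The claim follows because $M/N\le\delta$.

(ii) This follows from (3.10) and (3.11). The same estimates show that the terms $i<n$, and the stretches that are not good, contribute only $\tilde O(\kappa\tau)$.

(iii) On a good stretch, define $t_p$ by $\phi_n(t_p)=p$. Then $t_p/\tau\equiv\theta_n(t_p)$ modulo $1$. Note that $\delta\sqrt N\le1/M$.

Consider first the steps with $|t-t_p|\ge C\tau$. There the cell is a triangle, with centroid $\frac{\sqrt2}3\delta(\sqrt{B/A},\sqrt{A/B})$ in the coordinates of its cone. Thus $|\hat\xi_n-\xi_n|_p\le C\delta\tau\sqrt{\ell_n}\,|t-t_p|^{-3/2}$, whose integral is $O(\tau\delta\sqrt N)$.

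On the $O(1)$ remaining steps, (3.2) shows that stage $\nu$ of step $k$ has

$$Z_n^\nu\cdot(v_p-v_{p-1})=(k+c_\nu)\tau-t_p+O(\kappa\tau).$$

This has modulus at least $e_0\tau/2$. Up to $\tilde O(\delta\sqrt N)$, the centroid at that stage is therefore $v_p$ if $k+c_\nu>t_p/\tau$, and $v_{p-1}$ otherwise. Likewise, $\xi_n(t)$ is $v_p$ after $t_p$ and $v_{p-1}$ before it, up to an error with integral $\tilde O(\tau\delta\sqrt N)$. Since $(v_p-v_{p-1})\wedge v=-1$ for both $v=v_p$ and $v=v_{p-1}$, the whole stretch gives

$$\kappa\int(\hat\xi_n-\xi_n)\wedge\xi_n\,dt=\kappa\tau\big(e(\theta_n(t_p))+\tilde O(1/M)\big).$$

Summing over the good stretches proves (iii). ∎

### 3.5 Phase locking

For $\pi\in[-M,M]^{n-1}$, define an initial configuration by

$$\theta_j(0)=s_*\ \ (j<n),\qquad\theta_n(0)=\tfrac12(s_n^-+s_n^+),\qquad P_1(0)=0,\qquad(P_2,\dots,P_n)(0)=\pi.\tag{3.14}$$

Since $\partial E_j/\partial R_j=\kappa\,\xi_j^j\cdot z_j/R_j>0$, these conditions determine $R_1,\dots,R_n$ in turn, continuously in $\pi$. We have placed each resonance at an unstable phase. This allows a shooting argument in place of a long time stability estimate.

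**Proposition 8.** *Let $T_*=\ell_1/(n\omega)$, and consider chain orbits on $[0,T_*]$ that start from (3.14) and depend continuously on $\pi$. One of them is locked on $[0,T_*]$ and satisfies*

$$\Phi_n(T_*)-\Phi_n(0)\ge\tfrac12W(s_*)\,\omega^2T_*.$$

*Proof.* Suppose that an orbit is locked on $[0,t_f]$, where $t_f\le T_*$, and that $P_j(t_f)=0$ for $j\ge2$. We first show that all inequalities in (3.8) are strict.

For satellite $j$ use the slow time $\bar t=\omega t/\ell_j$ if $j<n$, and $\bar t=\sqrt\kappa\,t/\ell_n$ if $j=n$. Let $\Delta$ denote an increment over an interval with $\Delta\bar t\le1$. For some $\eta\lesssim M^{-1/4}$, (3.9) and Proposition 7(i) give

$$\Big|\Delta\theta_j-\int P_j\,d\bar t\Big|\le\eta.\tag{3.15}$$

For $j<n$, Proposition 6 gives

$$\Big|\Delta P_j-\int\big(W(\theta_{j-1})-W(\theta_j)\big)d\bar t\Big|\le\eta,\tag{3.16}$$

where $W(\theta_0)$ is read as zero. For $j=n$ we have $\Delta P_n=\frac{\chi_0}{\sqrt\kappa\,\tau}\int(F_n-F_{n-1})\,dt$. By Proposition 6 and (3.1), the contribution of $F_{n-1}$ is $\tilde O(M^{-1/4})$.

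Let $r=c/n$ with $c$ small. Then $\eta\le n^{-2}<r/6$, and $\theta_j(0)$ is at distance at least $r$ from $s_j^\pm$. For $2\le j\le n$, (3.6), (3.16) and Proposition 7 imply

$$|\Delta P_j|\lesssim1,\qquad\pm\Delta P_j\ge r\Delta\bar t-\eta\quad\text{if }|\theta_j-s_j^\pm|\le r\text{ throughout}.\tag{3.17}$$

For the first satellite $\bar t\le1/n$. So (3.15) and (3.16) give $|P_1|\le C/n$ and $|\theta_1-s_*|\le C/n^2<r$.

For $j\ge2$ we have $|P_j|\lesssim1$, and in particular $|P_j|<M$. Within one slow time unit of $t_f$ this follows from $P_j(t_f)=0$ and (3.17). At earlier times it follows from (3.15) on the next unit interval, because $\theta_j$ is bounded.

Now suppose that $\theta_j=s_j^+$ at slow time $\bar t_0$. Move forwards in time if $P_j(\bar t_0)>\eta$, and backwards otherwise. As long as $\theta_j\ge s_j^+-r$ and $|\bar t-\bar t_0|\le1$, (3.15) and (3.17) give

$$\theta_j(\bar t)\ge s_j^++\tfrac r2|\bar t-\bar t_0|^2-3\eta.$$

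So $\theta_j$ stays above $s_j^+-r$. Moving backwards, we therefore cannot reach time $0$. Moving forwards, $P_j$ stays positive, so we cannot reach $t_f$. We thus reach $|\bar t-\bar t_0|=1$, where $\theta_j>s_j^+$. This contradicts (3.8). The lower endpoint is excluded in the same way.

We conclude by the continuation principle of Leray and Schauder (1934). Let $\mathcal O$ be the set of $(t,\pi)\in[0,T_*]\times(-M,M)^{n-1}$ for which (3.8) holds strictly on $[0,t]$. It is relatively open. We have just shown that the continuous map $(t,\pi)\mapsto(P_2,\dots,P_n)(t)$ has a compact zero set in $\mathcal O$. Its Brouwer degree on the time slices of $\mathcal O$ is therefore independent of $t$. At $t=0$ the map is the identity, so it has a zero at $t=T_*$.

On this orbit, Proposition 6 shows that $E_1$ increases by at least $\frac34W(s_*)\omega^2T_*$. Since $|P_j|\lesssim1$, the other $E_j$ change in total by $\tilde O(\omega\ell_2)=\tilde O(\omega^2T_*/M)$. ∎

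## 4 The lower bound for the SWSG schemes

**Theorem 9.** *Fix an explicit Runge–Kutta method of order at least two. There is an exponent $\Lambda$ such that the following hold for both the entropic and the debiased scheme, for all $\Omega$, $g$, $\mathbb B$ and $T>0$ as in Section 2.*

*(i) Let $\mathcal U\subset(\mathcal P(\mathbb B),W_2)$ be nonempty and open. If $\tau$ is sufficiently small and $0<\varepsilon\le\tau|\log\tau|^{-\Lambda}$, then some $\sigma_0\in\mathcal U$ with at most $|\log\tau|^\Lambda$ atoms satisfies*

$$\mathcal D_{\tau,\varepsilon}(\sigma_0)\ge|\log\tau|^{-\Lambda}.$$

*(ii) For any prescribed function $\varepsilon(\tau)$ in this range, there is a dense $G_\delta$ set of $\sigma_0\in\mathcal P(\mathbb B)$ on which*

$$\limsup_{\tau\to0}|\log\tau|^\Lambda\,\mathcal D_{\tau,\varepsilon(\tau)}(\sigma_0)>0.$$

*Proof.* Set $M=\lceil|\log\tau|^{C_0}\rceil$, $\rho=M^{-C_1}$ and $\Theta=M^{-C_2}$, where first $C_1$ and then $C_2$ will be chosen large. Let $n$ be the largest integer for which $\ell_1\le\omega\Theta$. For small $\tau$, the number $n$ is large, $n\le|\log\tau|$, and

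$$\Theta/M^2\le T_*\le\Theta.$$

Assume $\varepsilon\le\rho^3\tau$, so that $\bar\varepsilon\le\Theta$. We write $O_*(a)$ for a quantity bounded by $M^Ca$, where $C$ may depend on $C_1$ but not on $C_2$. Constants depending on the data are absorbed by a factor $M$.

*Step 1: a polygonal cell.* Choose $\bar\sigma=\sum\bar m_i\delta_{\bar y_i}\in\mathcal U$ with finite support in the interior of $\mathbb B$. Let $\bar u_i=x\cdot\bar y_i-\lambda_i$, where $\lambda$ minimises the coercive convex function

$$\sum_i\bar m_i\lambda_i+\frac g2\int\bar h^2d\mu,\qquad g\bar h=\big(\max_i\bar u_i-|x|^2/2\big)_+.$$

Then the $i$th Laguerre cell carries $\bar h$-mass $\bar m_i$. Choose $x_*$ in the interior of the first cell with $\bar h(x_*)>0$.

Write $K=\bigcap_p\{\nu_p\cdot x\le r_K\}$ with unit normals $\nu_p$. Add the $q$ sites $\bar y_1+\rho\nu_p$, with affine functions

$$\bar u_1+\rho\big(\nu_p\cdot(x-x_*)-\rho r_K\big).$$

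The cell of $\bar y_1$ becomes exactly $x_*+\rho K$. Subtract a common constant of size $O(\rho)$ from all the functions, so that the associated height has mass one. Denote the resulting functions, their maximum, their cells and the height by $u_i^*$, $u^*$, $C_i^*$ and $h^*$. Let $\sigma^*$ give each site the $h^*$-mass of its cell.

Split the atom at $\bar y_1$ into a *cluster*, consisting of $y_0=\bar y_1$ and $y_j=y_0+\rho z_j$, with $z$ given by (3.14). Take the masses $m_j$ proportional to the areas of the model cells, so that all satellites have the same mass $m$. This defines $\sigma_0$, which belongs to $\mathcal U$ for small $\tau$. Up to time $T_*$, all particles and stages stay within $C\Theta$ of their sites in $\sigma^*$.

*Step 2: the velocities.* Take any configuration within $C\Theta$ of these sites, and let $\gamma$ be its plan for either model. Moving the particles back to their sites gives a plan $\tilde\gamma$ with densities $\tilde\gamma_i(x)$, in which the cluster is one atom. By (2.1), $\mathcal E(\tilde\gamma)\le H_0(\sigma^*)+C\Theta$. Completing the square, and comparing with the plan defined by $h^*$ and the $C_i^*$, gives

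$$\frac g2\|h-h^*\|^2+\sum_i\int(u^*-u_i^*)\,\tilde\gamma_i\,d\mu\le C\Theta.$$

The set on which two of the $u_i^*$ differ by less than $\sqrt\Theta$ has area $O_*(\sqrt\Theta)$. Outside it, the mass assigned to a wrong site is at most $C\sqrt\Theta$. Hence

$$\sum_i\|\tilde\gamma_i-h^*\mathbf 1_{C_i^*}\|_{L^1}=O_*(\sqrt\Theta).\tag{4.1}$$

Suppose also that $z_j=(y_j-y_0)/\rho$ is graded, and put $x=x_*+\rho x'$. The members of the cluster share its density in proportions $\exp(\rho^2(x'\cdot z_j-\lambda'_j)/\varepsilon)$, for some constants $\lambda_j'$. Since $|z_i-z_j|\ge\tau$ for $i\ne j$, these shares are within $M^C\varepsilon/(\rho^2\tau)\le M^C\rho$ of the indicators of a Laguerre partition in $L^1(K)$. Moreover, $h^*$ is constant on $x_*+\rho K$ up to a relative error $M^C\rho$. In both bounds $C$ is independent of $C_1$.

With (4.1), it follows that this partition has the areas of the model cells, up to $M^C\rho+O_*(\sqrt\Theta)$. By Proposition 3(i), it is that close to the model partition. For $C_1$ and then $C_2$ large, we obtain

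$$X_\sigma(y_j)=x_*+\rho\big(\xi_j(z)+O(\delta^2)\big)\qquad(0\le j\le n).\tag{4.2}$$

Here $\xi_0$ is the centroid of the large cell. Since $K$ is centred, $\sum m_j\xi_j=0$, and so $\xi_0=O(\delta^2)$.

Both $y_j-y_0$ and, by (2.1), $X^{\rm self}_\sigma(y_j)-y_j$ are $O_*(\sqrt\Theta)$. Hence (4.2) gives (3.7) for both schemes. The relative positions therefore form chain orbits that depend continuously on $\pi$. We choose $\pi$ by Proposition 8.

*Step 3: the energy.* Let $G_i$ be the entropic field at particle $i$, so that $\dot H_\varepsilon=\sum_im_iG_i\cdot\dot y_i$. By (4.1), each particle outside the cluster has a fixed vector $G_i^*$ with

$$m_iG_i=m_iG_i^*+O_*(\sqrt\Theta),\qquad m_i\dot y_i=m_iJG_i^*+O_*(\sqrt\Theta).$$

The same holds for the mass averages of $G_j$ and $\dot y_j$ over the cluster. Denote the first average by $\bar G$. Since $J$ is skew and $\sum m_j(G_j-\bar G)=0$,

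$$\dot H_\varepsilon=m\sum_{j=1}^n(G_j-\bar G)\cdot(\dot y_j-\dot y_0)+O_*(\sqrt\Theta).$$

By (4.2), $G_j-\bar G=-\rho(\xi_j+O(\delta^2))$. Enlarging $C_2$ if necessary, we find

$$\dot H_\varepsilon=-\frac{m\rho^2}\kappa\big(\dot\Phi_n+O(\delta^2)\big).$$

As $\delta^2\ll\omega^2$, Proposition 8 shows that the energy falls by at least $c\,m\rho^2\omega^2T_*\ge M^{-C}$ by time $T_*$. Passing to the preceding grid time changes this by $O(\tau)$. The number of atoms is $O(M)$, so (i) follows for large $\Lambda$.

*Step 4: generic data.* For each $k\ge2$, the set

$$\bigcup_{\tau<1/k}\big\{\sigma_0:\mathcal D_{\tau,\varepsilon(\tau)}(\sigma_0)>\tfrac12|\log\tau|^{-\Lambda}\big\}$$

is open by continuity, and dense by (i). Baire's theorem gives (ii). ∎

**Remark 1.** The lower bound also applies to the error in the solution. Let $\tilde\sigma_t$ be any curve of measures in a fixed disc along which $H_0$ or $H_\varepsilon$ is constant, and let $\sigma^k$ be the numerical solution. Since the energy is Lipschitz,

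$$\max_{k\tau\le T}W_2(\sigma^k,\tilde\sigma_{k\tau})\ge c\,\mathcal D_{\tau,\varepsilon}-C\bar\varepsilon.$$

So the numerical solutions of Theorem 9(i) do not stay algebraically close to any energy conserving solution, even one with different initial data.

**Remark 2.** The exponent $\Lambda$ produced by the proof is large, and the best power of the logarithm remains open. The lower bound does not cover Euler's method, whose function $e(\zeta)=1-\{\zeta\}$ has one sign. Nor does it exclude algebraic rates for a fixed smooth flow, such as the jets computed by Benamou et al. (2025). It shows that a proof of such rates must use either regularity of the data or a restriction that keeps $\varepsilon$ above $\tau|\log\tau|^{-\Lambda}$.
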